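# Sample Complexity Is a First-Layer Parameter Count: A Task-by-Task Characterization for CNNs, LCNs, and FCNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks (CNNs) are thought to need fewer samples than locally connected networks (LCNs) and fully connected networks (FCNs) because they express vision tasks with fewer parameters. Lower bounds supporting this view are known for a few specially designed tasks. We prove a parameter-counting law that holds task by task. Take any binary task with Gaussian inputs and a Lipschitz regression function, and any of the three architectures. Up to dimension-free factors and a constant change of accuracy, the sample complexity of the best equivariant algorithm equals the number of first-layer weights needed to express the task. The lower bounds cover gradient descent at every width and depth. For FCNs and LCNs they need no regularity, and for FCNs they extend to non-Gaussian inputs.

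As a consequence, on images with $k$ patches of dimension $d$, every nondegenerate convolutional teacher with a bounded receptive field costs CNNs $O(d)$ samples, LCNs $\Theta(kd)$, and FCNs $\Theta(k^2d)$. The teacher may have any depth and overlapping windows. Our main tools are contraction inequalities for partially known rotations.

## 1 Introduction

CNNs learn vision tasks from far less data than FCNs. The usual explanation counts parameters: locality and weight sharing let a CNN express the task with few weights, and few weights need few samples. A separation also requires the converse, that an architecture needing many weights needs many samples. This fails for unrestricted training, since an FCN can simulate a CNN. Following Ng (2004), one therefore studies equivariant algorithms, which include gradient descent from a Gaussian initialization.

The known lower bounds for this class treat one task at a time. Li et al. (2021) showed that FCNs need $\Omega(D^2)$ samples, in dimension $D$, to learn the sign of a particular quadratic form. Wang & Wu (2023) separated all three architectures on a product of two quadratic forms.

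Our starting point is Lahoti et al. (2024), who argued that such tasks do not resemble vision. In their Dynamic Signal Distribution (DSD), a signal appears in one of $k$ patches of dimension $d$, amid noise of variance $\sigma^2$. For particular one-hidden-layer networks they proved lower bounds of $\Omega(\sigma^2k^2d)$ for FCNs and $\Omega(\sigma^2kd)$ for LCNs, against $\tilde O(\sigma^2(k+d))$ for CNNs. They left multiple signals, depth, and dependence between patches to future work.

Each of these proofs builds a packing tailored to its task. None tells us which tasks separate the architectures, or by how much.

We answer this question for all tasks with Gaussian inputs and a Lipschitz regression function. Let $n_\varepsilon$ be the number of samples the best equivariant algorithm needs for excess risk $\varepsilon$. Let $p_\varepsilon$ be the number of distinct first-layer weights needed to express a predictor with that excess risk. Later layers, and features unchanged by the architecture's symmetries, are free. Theorem 6.4 shows that, for each architecture,

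$$p_{2\varepsilon}\ \lesssim\ n_\varepsilon\ \lesssim\ p_{\varepsilon/4},$$

with factors depending only on $\varepsilon$ and the Lipschitz constant.

For FCNs and LCNs, the lower bound holds for every measurable target. Thus, at every sample size $n$, an FCN does essentially no better than a function of $O(n/D)$ linear features and the norm of the input. Theorem 6.1 extends this statement to arbitrary input distributions, at a price set by their divergence from rotational symmetry.

We then show that the scaling $d$, $kd$, $k^2d$ is universal. It holds for every nondegenerate convolutional teacher (Theorem 7.2). The $k^2d$ barrier also applies to patch-exchangeable images with any number of dependent signals (Theorem 7.1).

Our lower bounds use no packings. An equivariant learner effectively faces an unknown rotation, about which the data carry limited information. We reveal this rotation on a small subspace, chosen so that little is known about any few remaining directions. The main step shows that the remaining knowledge is useless for prediction, however complicated the target. For FCNs the reason is that a gradient on the sphere involves only two vectors, a point and a tangent direction, whatever the frequency of the function.

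## 2 Other Related Works

Abbe & Boix-Adserà (2022) use equivariance and harmonic analysis to characterize what FCNs weakly learn by noisy gradient descent in polynomial time. Malach & Shalev-Shwartz (2021) give a computational separation between CNNs and FCNs. Neither determines sample complexity. Mori & Weber (2026) and Waber et al. (2026) quantify the gain from weight sharing for online SGD in specific teacher-student models. Bietti et al. (2021) quantify the gain from invariance for kernels. Work on multi-index models, such as Latourelle-Vigeant & Misiakiewicz (2026), assumes that the target depends on few directions. We show that such structure is necessary.

Our revealing step adapts the pinning argument of Montanari (2008) and Raghavendra & Tan (2012), and the density-restoring restrictions of Göös et al. (2016). Integrating Fisher information along the heat flow is a classical method (Carlen et al., 2004; Bakry et al., 2014).

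## 3 Notation

**Vectors.** An input is $x=(x^{(1)},\dots,x^{(k)})\in(\mathbb R^d)^k=\mathbb R^D$, with $d\ge3$. For a subspace $V$, the orthogonal projection onto $V$ is $\mathsf P_V$, and $U|_V$ is the restriction of a linear map $U$. Euclidean, operator, and $L^2$ norms are all written $\|\cdot\|$.

**Probability.** $I(\cdot\,;\cdot)$ is mutual information in nats. $\mathcal O(N)$ is the orthogonal group. For $f$ in Gaussian $L^2$, $f_{\le\ell}$ is its projection onto polynomials of degree at most $\ell$. The Hermite expansion gives $\|f-f_{\le\ell}\|^2\le\mathbb E\|\nabla f\|^2/\ell$.

## 4 Our Setting

### 4.1 Tasks

A *task* is a distribution $P$ of $(x,y)\in\mathbb R^D\times\{\pm1\}$, with regression function $f(x)=\mathbb E[y\mid x]$. It is *Gaussian* if $x\sim\mathcal N(0,I_D)$.

A *convolutional teacher* is a mean-zero $\varphi\in L^2(\mathcal N(0,I_{wd_0}))$. It reads the first $d_0\le d$ coordinates of each of $w$ consecutive patches. It defines the Gaussian task

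$$f=\tanh\Phi,\qquad \Phi(x)=\frac1{\sqrt k}\sum_{i\in\mathbb Z_k}\varphi\big(x^{(i)},\dots,x^{(i+w-1)}\big).$$

For example, $\Phi$ can be a centered ReLU CNN of any depth, with receptive field $w$ and global pooling.

The teacher is *nondegenerate* if, for $d=d_0$ and $k\ge2w$, $\Phi$ is not a linear function plus a function of the patch norms. Appendix C shows that this does not depend on $k$. If we increase $d_0$ by an unused coordinate, the condition says only that $\Phi$ is nonlinear.

### 4.2 Neural Network Architectures

Each architecture $A\in\{F,L,C\}$ has a symmetry group $G_A$ and a family of *filter banks* $V\subseteq\mathbb R^D$. The cost of a bank is its number of distinct weights.

| | Group | Filter bank | Cost | Invariants |
|---|---|---|---|---|
| FCN | $\mathcal O(D)$ | any subspace $V$ | $D\dim V$ | norm of $x$ |
| LCN | $\mathcal O(d)^k$, one factor per patch | $V_1\oplus\dots\oplus V_k$ | $d\sum_i\dim V_i$ | patch norms |
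| CNN | $\mathcal O(d)$, the same on all patches | $V_0\oplus\dots\oplus V_0$ | $d\dim V_0$ | Gram matrix of the patches |

Let $G^V$ be the subgroup fixing $V$ pointwise, and let $\Pi_V$ average a function over $G^V$. A predictor *uses* $V$ if it is $G^V$-invariant. Equivalently, it is an arbitrary function of $\mathsf P_Vx$ and the invariants.

## 5 Mathematical Background

### 5.1 Technical Definitions

The risk of $h$ is $R(h,P)=\mathbb E(y-h(x))^2$, and the Bayes risk is $R^*$. Let $R_V(P)$ be the least risk of a predictor using $V$.

**Definition 1 (Parameter count).** $p^A_\varepsilon$ is the least cost of a filter bank for $A$ with $R_V\le R^*+\varepsilon$.

**Definition 2 (Asymmetry).** $\kappa(P)=\inf_Q\mathrm{KL}(P\|Q)$, over tasks $Q$ invariant under $\mathcal O(D)$ acting on $x$.

Gaussian tasks have $\kappa\le\ln2$, as one sees by giving $Q$ uniform labels. If $x=s+\sigma g$, with $g$ standard Gaussian and independent of $(s,y)$, convexity gives $\kappa\le\mathbb E\|s\|^2/(2\sigma^2)$.

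### 5.2 Equivariant Algorithms

**Definition 3 (Equivariance).** A randomized algorithm $\mathcal A$ is $G$-equivariant if, for every dataset, every $x$, and every $U\in G$,

$$\mathcal A(\{Ux_i,y_i\})(Ux)\overset d=\mathcal A(\{x_i,y_i\})(x).$$

Suppose the input enters a network only through a first layer of type $A$, initialized with i.i.d. centered Gaussians, whose receptive fields are unions of patches. Then gradient descent and SGD, with or without momentum and weight decay, are $G_A$-equivariant (Li et al., 2021). The later layers are arbitrary. Unlike Lahoti et al., we do not require equivariance under patch permutations, which only strengthens our lower bounds.

**Definition 4 (Sample complexity).** $n^A_\varepsilon$ is the least $n$ for which some $G_A$-equivariant algorithm has expected risk at most $R^*+\varepsilon$ from $n$ samples.

The algorithm may be tailored to the task. Hence $n^A_\varepsilon$ is the cost imposed by the architecture's symmetry.

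### 5.3 Bayesian Framework

Let $\mathcal A$ be $G$-equivariant, trained on $n$ samples from $P$, and tested on $(x,y)\sim P'$. Unless stated otherwise, $P'=P$. Draw $U$ from Haar measure on $G$ and apply it to the training inputs. Let $W$ consist of the rotated dataset and the algorithm's randomness.

Given a filter bank $V$, write $U=U_0H$, where $U_0\in G$ is a measurably chosen extension of $U|_V$. Then $H$ is Haar on $G^V$ and independent of $U|_V$. Set

$$W'=(W,U|_V),\qquad Tg=\mathbb E[g\circ H^{-1}\mid W'].$$

By this independence, $I(W';H|_E)=I(W;U|_E\mid U|_V)$ for every subspace $E$.

**Lemma 5.1 (Reduction).** We have $I(W;U)\le n\kappa(P)$ and

$$\mathbb E R(\mathcal A,P')\ge R_V(P')-\Delta_V,\qquad \Delta_V:=\mathbb E\big(\mathbb E[y\mid W',Hx]-\mathbb E[y\mid Hx]\big)^2 .$$

If $P'$ is Gaussian with regression function $f$, then $\Delta_V=\mathbb E\|T(f-\Pi_Vf)\|^2$.

**Lemma 5.2 (Pinning).** Let $U$ be Haar on $\mathcal O(N)^q$ with $I(W;U)\le I_0<\infty$. Let $1\le s\le N$ and $p>0$. There are subspaces $V_i\subseteq\mathbb R^N$ with $N\sum_i\dim V_i<p$ such that:

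1. Each $m_i=N-\dim V_i$ is either $0$ or at least $\max(s,N/2)$.
2. For all $S\subseteq\{i:m_i>0\}$ and all $E_i\subseteq V_i^\perp$ of dimension at most $s$,

$$I\big(W';(H_i|_{E_i})_{i\in S}\big)\le\lambda|S|,\qquad \lambda=2sNI_0/p .$$

**Lemma 5.3 (Conditional means).** Suppose that, given $Z$, the vector $u$ is uniform on the unit sphere of a $q$-dimensional subspace. Then, for any $W$,

$$\mathbb E\|\mathbb E[u\mid W,Z]\|^2\le\tfrac2q\,I(W;u\mid Z).$$

These lemmas are proved in Appendix A.

## 6 Sample Complexity Characterization Results

We first show that $n$ samples are worth only about $n$ first-layer weights. Formal statements and full proofs are in Appendix B.

**Theorem 6.1 (Sketched).** For any task, any $G_F$-equivariant algorithm, and any $p>0$, some FCN filter bank of cost less than $p$ has $R_V\le\mathbb ER(\mathcal A,P)+O(\kappa^2n/p)$.

*Proof sketch.* After pinning, the learner knows little about the image of any plane. The score of a density at a point lies in a plane through that point, so Fisher information contracts. Integrating along the heat flow gives a contraction of relative entropy, which bounds $\Delta_V$.

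**Theorem 6.2 (Sketched).** For Gaussian tasks, the same holds for LCNs, with error $O(n/p)$.

*Proof sketch.* A direct extension loses a factor of $k$, because the gradient may concentrate on the few patches the learner knows well. We replace the gradient by an equivalent vector field that has the same length in every relevant patch. The information can then be averaged over patches.

**Theorem 6.3 (Sketched).** For Gaussian tasks and $d\ge2\ell$, the same holds for CNNs, with error $\|f-f_{\le\ell}\|^2+O(\ell n/p)$.

*Proof sketch.* Each irreducible component of $f_{\le\ell}$ can be realized as a function of at most $\ell$ orthonormal vectors. We differentiate in the last one.

Some regularity is needed for CNNs. The task $y=\operatorname{sign}\det(x^{(1)},\dots,x^{(d)})$ has parameter count $d^2$, yet one sample suffices to learn it equivariantly.

**Theorem 6.4 (Characterization).** There are absolute constants $c_1,c_2>0$ with the following property. Consider a Gaussian task, $\varepsilon\in(0,1)$, and $\ell\ge1$ with $\|f-f_{\le\ell}\|^2\le\varepsilon/4$. For $A\in\{F,L\}$,

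$$c_1\,\varepsilon\;p^A_{2\varepsilon}\ \le\ n^A_\varepsilon\ \le\ c_2\,\frac{\ln(2\ell/\varepsilon)}{\varepsilon^2}\;p^A_{\varepsilon/4}.$$

For $A=C$, the same holds with $c_1/\ell^2$ in place of $c_1$.

If $f$ is $\Lambda$-Lipschitz, we may take $\ell=\lceil4\Lambda^2/\varepsilon\rceil$, so no factor depends on $k$ or $d$. For FCNs and LCNs, even $\Lambda=\mathrm{poly}(D)$ costs only a factor $\log D$.

## 7 FCNs vs LCNs vs CNNs Separation Results

When the task has symmetries, we can name the predictor that the network fails to beat. Full proofs are in Appendix C.

**Theorem 7.1 (Sketched).**

(a) Let $P$ be any task invariant under permutations of $k\ge2$ patches. An FCN improves on the best function of the average patch and $\|x\|$ by at most $24\kappa^2n/((k-1)^2d)$.

(b) Let $P$ be any Gaussian task invariant under cyclic shifts of the patches. An LCN improves on the best function of the patch norms by at most $27n/(kd)$.

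*Proof sketch.* Symmetry spreads the learner's information evenly, so no greedy pinning is needed.

Part (a) allows any number of signals, with any exchangeable dependence between patches. On DSD we have $\kappa\le1/(2\sigma^2)$, and the average patch and norm carry at most $1/(2k\sigma^2)$ nats about $y$. By Pinsker's inequality, every FCN then has expected risk at least

$$1-\frac1{k\sigma^2}-\frac{6n}{\sigma^4(k-1)^2d}.$$

This is informative for $\sigma^2\gg1/k$, which complements the low-noise regime of Lahoti et al.

**Theorem 7.2 (Universal separation).** For every nondegenerate convolutional teacher $\varphi$ there is $\varepsilon_0>0$ such that the following holds. For all $\varepsilon\in(0,\varepsilon_0)$, all sufficiently large $k$, and all $d\ge\max(d_0,3)$,

$$n^C_\varepsilon=O(d),\qquad n^L_\varepsilon=\Theta(kd),\qquad n^F_\varepsilon=\Theta(k^2d).$$

The constants depend only on $\varphi$ and $\varepsilon$. For fixed $d$, the CNN rate $O(1)$ and the LCN rate $O(k)$ are attained by SGD on the readout of a one-hidden-layer ReLU network.

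*Proof sketch.* Cutting the image into long blocks makes the task nearly exchangeable. A central limit argument shows that block averages and norms miss a constant part of the target. We then apply Theorems 7.1 and 6.4.

## 8 Conclusion And Future Work

Under equivariant training, locality and weight sharing save samples in proportion to the first-layer weights that they save. This reduces sample complexity to a question of approximation, and it yields the same separation for all nondegenerate convolutional teachers.

Several questions remain. Our LCN and CNN theorems assume Gaussian inputs, and the FCN theorem weakens as $\kappa$ grows. The general upper bound uses an inefficient, task-dependent algorithm. Coordinate-wise methods such as Adam have smaller symmetry groups and are not covered.

## A Proofs of Lemmas 5.1–5.3

*Proof of Lemma 5.1.* Let $P_U$ be the law of $(Ux,y)$ under $P$. For every invariant $Q$,

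$$I(W;U)\le\mathbb E_U\mathrm{KL}(P_U^n\|Q^n)=n\,\mathrm{KL}(P\|Q).$$

Let $h_W$ be the algorithm's output on the rotated data. By equivariance, its expected risk on the original task is $\mathbb E(y-h_W(Ux))^2$. Since $h_W(Ux)$ is a function of $(W',Hx)$, this is at least

$$\mathbb E(y-\mathbb E[y\mid W',Hx])^2=\mathbb E(y-\mathbb E[y\mid Hx])^2-\Delta_V .$$

The law of $(Hx,y)$ is $G^V$-invariant, so its regression function uses $V$. Its risk is therefore at least $R_V(P')$.

For Gaussian $x$, the vector $Hx$ is Gaussian and independent of $(H,W')$. Hence $\mathbb E[y\mid W',Hx]=(Tf)(Hx)$ and $\mathbb E[y\mid Hx]=(\Pi_Vf)(Hx)$. Finally, $T\Pi_Vf=\Pi_Vf$. ∎

*Proof of Lemma 5.2.* Start with all $V_i=0$. If $I_0=0$, we are done. Otherwise, while property 2 fails for some $S$ and $(E_i)$, enlarge each $E_i$ to dimension $s$ and add it to $V_i$. If $m_i$ drops below $\max(s,N/2)$, set $V_i=\mathbb R^N$. This maintains property 1.

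By the chain rule, each step raises $I(W;U|_V)\le I_0$ by more than $\lambda|S|$. So the process stops, and if index $i$ was selected $t_i$ times, then $\sum_it_i<I_0/\lambda$.

Either $\dim V_i=st_i$, or $V_i=\mathbb R^N$ with $t_i\ge1$ and $N-st_i<\max(s,N/2)$. In both cases $\dim V_i\le2st_i$. Thus $N\sum_i\dim V_i<2sNI_0/\lambda=p$. ∎

*Proof of Lemma 5.3.* A uniform unit vector in $\mathbb R^q$ satisfies $\mathbb Eu_1^{2j}\le(2j-1)!!/q^j$, so $\mathbb Ee^{\langle a,u\rangle}\le e^{\|a\|^2/(2q)}$. Let $\nu$ be a law on the sphere with mean $\mu$. The Donsker–Varadhan inequality with $a=q\mu$ gives $\mathrm{KL}(\nu\|\mathrm{unif})\ge q\|\mu\|^2/2$. Apply this to the law of $u$ given $(W,Z)$ and average. ∎

## B Sample Complexity Characterization Results

### B.1 FCN Lower Bound

**Lemma B.1.** Let $H$ be Haar on $\mathcal O(m)$, $m\ge2$, with $I(W';H|_E)\le\lambda$ for every plane $E$. Let $\theta\in\mathbb S^{m-1}$ be independent of $(H,W')$. Then

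$$I(W';H\theta)\le\frac{2\lambda}{m-1}\,\mathrm{KL}(\mathrm{law}(\theta)\|\mathrm{unif}).$$

*Proof.* For a law $\rho$ on the sphere, let $\rho_t$ be its density after time $t>0$ of the heat flow. It is smooth and positive. Write $J(\rho_t)=\int\|\nabla\ln\rho_t\|^2\rho_t$. We use de Bruijn's identity,

$$\mathrm{KL}(\rho\|\mathrm{unif})=\int_0^\infty J(\rho_t)\,dt .$$

This holds for every $\rho$. Indeed, the relative entropy of $\rho_t$ has derivative $-J(\rho_t)$ and vanishes as $t\to\infty$. As $t\downarrow0$, it tends to that of $\rho$, by data processing and lower semicontinuity.

Let $\rho$ be the law of $\theta$. Draw $X\sim\rho_t$ independently of $(H,W')$, and put $Z=HX$. Given $W'$, the density of $Z$ is

$$\pi_t(z)=\mathbb E[\rho_t(H^{-1}z)\mid W'].$$

Since the heat flow commutes with rotations, $\pi_t$ is the heat flow of the law of $H\theta$ given $W'$. Differentiating and using Bayes' rule,

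$$\nabla\ln\pi_t(Z)=\mathbb E[H\nabla\ln\rho_t(X)\mid W',Z].$$

By Jensen's inequality,

$$\mathbb EJ(\pi_t)\le\mathbb E\big\|\mathbb E[H\nabla\ln\rho_t(X)\mid W',Z,X]\big\|^2 .$$

Fix $X=u$, and let $v\perp u$ be the unit direction of $\nabla\ln\rho_t(u)$. Given $Hu$, the vector $Hv$ is uniform on the unit sphere of $(Hu)^\perp$. Lemma 5.3 gives

$$\mathbb E\|\mathbb E[Hv\mid W',Hu]\|^2\le\frac{2\,I(W';Hv\mid Hu)}{m-1}\le\frac{2\lambda}{m-1}.$$

Hence $\mathbb EJ(\pi_t)\le\frac{2\lambda}{m-1}J(\rho_t)$. Now integrate over $t$. Since $H\theta$ is marginally uniform, the left side integrates to $I(W';H\theta)$. ∎

**Lemma B.2.** Let $G=\mathcal O(D)$ and $m=\dim V^\perp\ge2$. If $I(W';H|_E)\le\lambda$ for all planes $E\subseteq V^\perp$, then $\Delta_V\le4\lambda\,\kappa(P')/(m-1)$.

*Proof.* Put $\zeta=(\mathsf P_Vx,\|x\|,y)$. Let $\theta$ be the direction of $\mathsf P_{V^\perp}x$, drawn uniformly if that vector is zero. Pinsker's inequality and the independence of $\zeta$ and $W'$ give

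$$\Delta_V\le2I(y;W'\mid Hx)\le2I(W';Hx,y)\le2I(W';H\theta\mid\zeta).$$

By Lemma B.1, applied given $\zeta$, this is at most $\frac{4\lambda}{m-1}\mathbb E\,\mathrm{KL}(\mathrm{law}(\theta\mid\zeta)\|\mathrm{unif})$. Under any invariant $Q$, $\theta$ is uniform given $\zeta$. The chain rule therefore bounds the last expectation by $\mathrm{KL}(P'\|Q)$. ∎

**Theorem 6.1 (Formal).** Let $\kappa=\kappa(P)<\infty$ and $p>0$. For every $G_F$-equivariant $\mathcal A$ with $n$ samples, some FCN filter bank $V$ of cost less than $p$ satisfies

$$\mathbb ER(\mathcal A,P)\ge R_V(P)-64\kappa^2n/p.$$

*Proof.* Apply Lemma 5.2 with $N=D$, $q=1$, $s=2$, and $I_0=n\kappa$, so that $\lambda=4Dn\kappa/p$. If $m=0$, then $\Delta_V=0$. Otherwise $m-1\ge m/2\ge D/4$, and Lemma B.2 gives $\Delta_V\le64\kappa^2n/p$. Conclude by Lemma 5.1. ∎

### B.2 LCN Lower Bound

**Lemma B.3.** Let $H$ be Haar on $\prod_i\mathcal O(m_i)$, with all $m_i\ge m\ge3$. Suppose $I(W';(H_i|_{E_i})_{i\in S})\le\lambda|S|$ for all $S$ and all three-dimensional $E_i$. Then every mean-zero $g\in L^2(\prod_i\mathbb S^{m_i-1})$ satisfies

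$$\mathbb E\|Tg\|^2\le\frac{4\pi\lambda}{m-2}\|g\|^2 .$$

*Proof.* The space $L^2$ is the orthogonal sum of tensor products of spaces of spherical harmonics, and $T$ preserves each summand. So we may assume that $g$ lies in one summand $\mathcal Y$, with degrees $(\ell_i)$ and $S=\{i:\ell_i>0\}\ne\emptyset$.

*Step 1: Linearization.* Let $\omega=(u_i,u_i')_{i\in S}$ consist of independent uniform orthonormal pairs, independent of $(H,W')$. For $h\in\mathcal Y$, define

$$\tilde h(\omega)=\Big(\prod_{i\in S}\sqrt{\tfrac{m_i-1}{\ell_i(\ell_i+m_i-2)}}\ \partial_{u_i'}\Big)h(u),$$

where $\partial_{u_i'}$ differentiates in $u_i$ along the tangent vector $u_i'$. Harmonics of degree $\ell_i$ have Laplace eigenvalue $\ell_i(\ell_i+m_i-2)$. So $h\mapsto\tilde h$ is a tensor product of isometries, and it commutes with rotations.

For each $i\in S$, write $\tilde h=\sqrt{m_i-1}\,\langle a_i^h,u_i'\rangle$, where $a_i^h(\omega)\perp u_i$ does not depend on $u_i'$. Averaging over $u_i'$ gives

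$$\mathbb E_\omega\|a_i^h\|^2=\|h\|^2,\qquad \langle g\circ H^{-1},h\rangle=\mathbb E_\omega\langle H_ia_i^g(\omega),a_i^h(H\omega)\rangle. \tag{1}$$

*Step 2: Equalizing lengths.* Let $v_i(\omega)$ be the unit vector along the component of $a_i^g$ orthogonal to $u_i'$. If that component vanishes, choose any unit vector orthogonal to $u_i$ and $u_i'$. By symmetry about $a_i^g$,

$$\mathbb E_{u_i'}\big[\,|\tilde g|\,v_i\big]=\beta_i\,a_i^g,\qquad \beta_i=\sqrt q\;\mathbb E\big[|t|\sqrt{1-t^2}\big]. \tag{2}$$

Here $q=m_i-1\ge2$, and $t$ is a coordinate of a uniform unit vector in $\mathbb R^q$. Its density is proportional to $(1-t^2)^{(q-3)/2}$, so $\mathbb E[|t|\sqrt{1-t^2}]=(1-1/q)\,\mathbb E|t|$. Writing the unit vector as a normalized Gaussian gives $\mathbb E|t|\ge\sqrt{2/(\pi q)}$. Hence $\beta_i^{-2}\le2\pi$.

*Step 3: Averaging over patches.* Take $h=Tg$, which is determined by $W'$. Since $a_i^h(H\omega)$ does not depend on $u_i'$, equations (1) and (2) give

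$$\mathbb E\|h\|^2=\mathbb E\langle g\circ H^{-1},h\rangle=\beta_i^{-1}\,\mathbb E\big[\,|\tilde g(\omega)|\,\langle H_iv_i(\omega),a_i^h(H\omega)\rangle\big].$$

Condition on $(\omega,H\omega,W')$ and apply Cauchy–Schwarz. Because $H\omega$ is uniform and independent of $W'$, we have $\mathbb E\|a_i^h(H\omega)\|^2=\mathbb E\|h\|^2$. Therefore

$$\mathbb E\|h\|^2\le2\pi\,\mathbb E\Big[\tilde g(\omega)^2\,\big\|\mathbb E[H_iv_i\mid\omega,H\omega,W']\big\|^2\Big]\le\frac{4\pi}{m-2}\,\mathbb E_\omega\big[\tilde g(\omega)^2\,\iota_i(\omega)\big].$$

The last step is Lemma 5.3, with $\iota_i(\omega)=I(W';H_iv_i\mid H\omega)$ computed for fixed $\omega$.

For fixed $\omega$, the vectors $H_iv_i$ are independent given $H\omega$. Taking $E_i=\mathrm{span}(u_i,u_i',v_i)$ in the hypothesis, we obtain

$$\sum_{i\in S}\iota_i(\omega)\le I\big(W';(H_iv_i)_{i\in S}\mid H\omega\big)\le\lambda|S| .$$

Averaging the previous bound over $i\in S$ completes the proof. ∎

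**Theorem 6.2 (Formal).** Let $P$ be Gaussian and $p>0$. For every $G_L$-equivariant $\mathcal A$ with $n$ samples, some LCN filter bank $V$ of cost less than $p$ satisfies

$$\mathbb ER(\mathcal A,P)\ge R_V(P)-320\,n/p.$$

*Proof.* Apply Lemma 5.2 with $N=d$, $q=k$, $s=3$, and $I_0=n\ln2$, so that $\lambda=6dI_0/p$. Each nonzero $m_i$ satisfies $m_i-2\ge m_i/3\ge d/6$.

Condition on $\mathsf P_Vx$ and the patch norms. The remaining directions are uniform on a product of spheres, on which $f-\Pi_Vf$ has mean zero. The operator $T$ acts on each such product separately. Since $\|f-\Pi_Vf\|\le1$, Lemmas 5.1 and B.3 give $\Delta_V\le24\pi\lambda/d\le320n/p$. ∎

### B.3 CNN Lower Bound

**Theorem 6.3 (Formal).** Let $P$ be Gaussian, $1\le\ell\le d/2$, and $p>0$. For every $G_C$-equivariant $\mathcal A$ with $n$ samples, some CNN filter bank $V$ of cost less than $p$ satisfies

$$\mathbb ER(\mathcal A,P)\ge R_V(P)-\|f-f_{\le\ell}\|^2-23\,\ell n/p.$$

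*Proof.* Apply Lemma 5.2 with $N=d$, $q=1$, $s=2\ell$, and $I_0=n\ln2$, so that $\lambda=4\ell dI_0/p$. If $V_0=\mathbb R^d$, then $\Delta_V=0$. Otherwise $G^V=\mathcal O(m)$ with $m\ge\max(2\ell,d/2)$.

The operator $T$ is a contraction that preserves Hermite degree. So degrees above $\ell$ contribute at most $\|f-f_{\le\ell}\|^2$ to $\Delta_V$. Split the polynomials of degree at most $\ell$ into orthogonal irreducible representations of $\mathcal O(m)$, each preserved by $T$. Since $4\lambda/m\le23\ell n/p$, it suffices to prove

$$\mathbb E\|Tg\|^2\le(4\lambda/m)\|g\|^2$$

for $g$ in a nontrivial summand $\mathcal Y$.

A monomial of degree at most $\ell$ is fixed by the pointwise stabilizer of a subspace of $V_0^\perp$ of dimension at most $\ell$. Some monomial has a nonzero projection onto $\mathcal Y$. Hence $\mathcal Y$ contains a vector $e\ne0$ fixed by the stabilizer of an orthonormal frame $(e_1,\dots,e_j)$ with $j\le\ell$. Choose $j$ minimal. Then $j\ge1$, because $\mathcal Y$ is nontrivial.

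For $g\in\mathcal Y$, define a smooth function on orthonormal $j$-frames by

$$\hat g(Qe_1,\dots,Qe_j)=\langle g,e\circ Q^{-1}\rangle,\qquad Q\in\mathcal O(m).$$

At $\omega=(u_1,\dots,u_j)$, let $a^g(\omega)$ be the gradient of $\hat g$ in $u_j$, along the unit sphere of $\{u_1,\dots,u_{j-1}\}^\perp$. It is orthogonal to the whole frame, and $a^{g\circ H^{-1}}(H\omega)=Ha^g(\omega)$.

The map $g\mapsto a^g$ is nonzero. Otherwise $\hat e$ would not depend on $u_j$, since the sphere is connected. Then $\langle e,e\circ Q^{-1}\rangle=\|e\|^2$ for every $Q$ fixing $e_1,\dots,e_{j-1}$, contradicting minimality. By Schur's lemma the map is a multiple of an isometry, and we rescale it to be one.

Let $\omega$ be uniform and independent of $(H,W')$. Then $a^{Tg}(H\omega)=\mathbb E[Ha^g(\omega)\mid W',H\omega]$. Jensen's inequality and Lemma 5.3 give

$$\mathbb E\|Tg\|^2\le\mathbb E\big\|\mathbb E[Ha^g(\omega)\mid W',\omega,H\omega]\big\|^2\le\frac{2\lambda}{m-j}\|g\|^2,$$

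because $\omega$ and $a^g(\omega)$ span at most $j+1\le2\ell$ dimensions. Finally, $m-j\ge m/2$. ∎

### B.4 Proof of Theorem 6.4

*Lower bounds.* We may assume $p=p^A_{2\varepsilon}>0$. Every bank of cost less than $p$ has $R_V>R^*+2\varepsilon$. Theorems 6.1–6.3 then give the claim, except for CNNs with $d<2\ell$. In that case $p\le d^2<4\ell^2$. Also $n^C_\varepsilon\ge1$, since $\Delta_V=0$ for $V=0$ and $n=0$. So the claim holds there too.

*Upper bounds.* Write $G_A=\mathcal O(N)^q$, and let $V$ attain $p=p^A_{\varepsilon/4}$. Put $g=\Pi_Vf_{\le\ell}$. Then $\|g\|\le1$ and

$$\|f-g\|^2=\|f-\Pi_Vf\|^2+\|\Pi_V(f-f_{\le\ell})\|^2\le\varepsilon/2 .$$

The function $g\circ U^{-1}$ depends only on $U|_V$, a tuple of isometric embeddings with $p$ entries in total. By a volume bound, these tuples have a $\tau$-net in operator norm of size at most $(3/\tau)^p$. Take $\tau=\sqrt\varepsilon/(48\ell)$.

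Suppose two isometric embeddings satisfy $\|B-B'\|\le\tau$. The matrix

$$X=B'B^\top+(I-B'B'^\top)(I-BB^\top)$$

satisfies $\|X-I\|\le3\tau$, $XB=B'$, and $X^\top XB=B$. Its orthogonal polar factor $Q$ therefore has $QB=B'$ and $\|Q-I\|\le6\tau$. Apply this in each factor of $G_A$. A rotation acts on Hermite degree $j$ by its $j$-th tensor power, so the corresponding copies of $g$ differ by at most $6\ell\tau=\sqrt\varepsilon/8$.

Clip the copies of $g$ indexed by the net to $[-1,1]$. For every $U$, one of them has squared distance at most $0.7\varepsilon$ from $f\circ U^{-1}$.

The algorithm draws a Haar $U$, finds an empirical risk minimizer $h$ in this finite class on $\{Ux_i,y_i\}$, and returns $h\circ U$. It is equivariant by the invariance of Haar measure. By Hoeffding's inequality, its expected excess risk is at most $0.7\varepsilon+O(\sqrt{p\ln(3/\tau)/n})$. If $p=0$, the class has one element and no samples are needed. ∎

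## C FCNs vs LCNs vs CNNs Separation Results

### C.1 Symmetric Tasks

We use Proposition 9 of Barthe et al. (2011). Let $\sum_ic_i\mathsf P_{E_i}\preceq I$ on $\mathbb R^m$, with $c_i>0$, and let $g_i\ge0$ be functions of $H|_{E_i}$. Then, for $H$ Haar on $SO(m)$,

$$\mathbb E\prod_ig_i^{c_i/2}\le\prod_i(\mathbb Eg_i)^{c_i/2}.$$

For proper subspaces this also holds on $\mathcal O(m)$, since $H|_{E_i}$ has the same law on both components. Take $g_i$ to be the density of $H|_{E_i}$ given $W'$. The Donsker–Varadhan inequality then yields

$$\sum_ic_i\,I(W';H|_{E_i})\le2I(W';H). \tag{3}$$

**Theorem 7.1 (Formal).**

(a) Let $\Gamma\subset\mathcal O(D)$ be a finite group with fixed subspace $M$, and let $m=\dim M^\perp\ge3$. Suppose every nonzero $\Gamma$-invariant subspace of $M^\perp$ has dimension at least $s$. Let $P'$ be $\Gamma$-invariant. Then every $G_F$-equivariant $\mathcal A$ trained on $n$ samples from any task $P$ satisfies

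$$\mathbb ER(\mathcal A,P')\ge R_M(P')-\frac{16\,\kappa(P)\kappa(P')\,n}{s(m-1)} .$$

(b) Let $P$ be Gaussian and invariant under cyclic shifts of the patches. Every $G_L$-equivariant $\mathcal A$ with $n$ samples satisfies $\mathbb ER(\mathcal A,P)\ge R_{\{0\}}(P)-27n/(kd)$.

For patch permutations, $s=k-1$ and $m=(k-1)d$, which gives the sketched form of (a).

*Proof.* (a) Draw $\gamma$ uniformly from $\Gamma$, and replace $(U,x)$ by $(U\gamma,\gamma^{-1}x)$. This preserves the prediction $h_W(Ux)$ and does not increase $I(W;U)$. The new rotation is Haar, and the new test point has law $P'$ and is independent of $(U,W)$. So Lemma 5.1 still applies, and we take $V=M$.

Now $(U\gamma,W)\overset d=(U,W)$ for each $\gamma\in\Gamma$. Hence, for a plane $E\subseteq M^\perp$, the quantity $I(W';H|_{\gamma E})$ does not depend on $\gamma$.

The average of $\mathsf P_{\gamma E}$ over $\Gamma$ has trace $2$. Its eigenspaces in $M^\perp$ are $\Gamma$-invariant, so its norm is at most $2/s$. Inequality (3) with $c_\gamma=s/(2|\Gamma|)$ gives $I(W';H|_E)\le4n\kappa(P)/s$. Apply Lemma B.2.

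(b) Take $V=0$. Since the $U_i$ are independent,

$$I(W;(U_i)_{i\in S})\le\sum_{i\in S}I(W;U_i\mid U_1,\dots,U_{i-1}).$$

By the symmetry of $P$, shifting $S$ does not change the left side. Averaging over the $k$ shifts bounds it by $|S|\,n\ln2/k$. Apply Lemma B.3 given the patch norms to get

$$\Delta_V\le\frac{4\pi n\ln2}{k(d-2)}\le\frac{27n}{kd}.\qquad∎$$

### C.2 Proof of Theorem 7.2

Each window meets fewer than $2w$ windows. So mean-zero functions $\varphi_i$ of the $i$-th window satisfy

$$\Big\|\sum_i\varphi_i\Big\|^2\le2w\sum_i\|\varphi_i\|^2. \tag{4}$$

In particular, approximating $\varphi$ in $L^2$ approximates $\Phi$ uniformly in $k$.

**1. Upper bounds.** If $\varphi$ is a polynomial, then $\mathbb E\|\nabla\tanh\Phi\|^2\le\deg(\varphi)\|\Phi\|^2$, which is bounded in $k$. By (4), for any $\varphi$ we can therefore choose $\ell$ in Theorem 6.4 depending only on $\varphi$ and $\varepsilon$. The first $d_0$ coordinates of each patch form a bank with $R_V=R^*$. It costs $d_0d$ for CNNs, $d_0kd$ for LCNs, and $d_0k^2d$ for FCNs.

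**2. Norms and block averages miss the target.** Fix a block length $b\ge w$. Cut the image into $q=\lfloor k/b\rfloor$ blocks of $b$ patches and fewer than $b$ leftover patches. Let $\Gamma$ permute the blocks, and let $M$ be its fixed subspace. Let $\mathcal C_L$ be the class of functions of the patch norms, and $\mathcal C_F$ the class of functions of $(\mathsf P_Mx,\|x\|)$.

We claim there is $\varepsilon_0=\varepsilon_0(\varphi)>0$ such that, for all large $b$ and then all large $k$,

$$\operatorname{dist}(f,\mathcal C_L)^2\ge4\varepsilon_0,\qquad\operatorname{dist}(f,\mathcal C_F)^2\ge4\varepsilon_0. \tag{5}$$

It suffices to treat $d=d_0$. The unused coordinates are independent of the used ones, and giving them to the predictor reduces to that case.

Let $\psi$ be $\varphi$ minus its linear Hermite part and minus its conditional mean given the patch norms. Define $\Psi$ from $\psi$ as $\Phi$ is defined from $\varphi$. Then $\Psi$ is the component of $\Phi$ orthogonal to the linear functions and to $\mathcal C_L$. The number $v=\|\Psi\|^2$ is a sum of covariances of overlapping windows, so it does not depend on $k\ge2w$. Nondegeneracy means $v>0$. In particular, $\operatorname{dist}(\Phi,\mathcal C_L)\ge\sqrt v$.

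Let $\Phi'$ and $\Psi'$ keep only the windows lying inside a block. At most $kw/b+b$ windows are dropped, so (4) gives

$$\limsup_{k\to\infty}\ \max\big(\|\Phi-\Phi'\|,\|\Psi-\Psi'\|\big)\le w\|\varphi\|\sqrt{2/b}. \tag{6}$$

We next show that $\|\Pi_M\Psi'\|\to0$ as $k\to\infty$ with $b$ fixed. By (4), we may truncate the Hermite expansion of $\psi$, which preserves its orthogonality relations. Then $\Pi_M\Psi'$ is an $\mathcal O(M^\perp)$-invariant polynomial of bounded degree in the blocks $z_1,\dots,z_q$. It is therefore the projection of $\Psi'$ onto the polynomials of bounded degree in

$$\xi=\frac1{\sqrt q}\sum_{j=1}^q\Big(z_j,\ \frac{\|z_j\|^2-bd_0}{\sqrt{2bd_0}}\Big).$$

The pair $(\sqrt{k/q}\,\Psi',\xi)$ is a normalized sum of i.i.d. centered vectors with all moments finite, and $\Psi'$ is uncorrelated with $\xi$. Its moments converge to those of a Gaussian vector whose $\xi$-part is standard and independent of the first coordinate. So the Gram matrix of the monomials in $\xi$ has a nonsingular limit, while their inner products with $\Psi'$ tend to zero. Hence the projection tends to zero.

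Combining this with (6), for large $b$ and then large $k$,

$$\sqrt v\,\|\Phi-\Pi_M\Phi\|\ge\langle\Phi-\Pi_M\Phi,\Psi\rangle=v-\langle\Phi,\Pi_M\Psi\rangle\ge v/2 .$$

Thus $\Phi$ has distance at least $\sqrt v/2$ from both classes.

To pass to $f$, choose $K$ such that clipping $\Phi$ to $[-K,K]$ changes it by at most $\sqrt v/4$ in $L^2$, for all $k$. This is possible for polynomial $\varphi$, because the fourth moments of $\Phi$ are then bounded, and in general by (4). The clipped function is $\chi(f)$, where $\chi:\mathbb R\to\mathbb R$ is $\cosh^2K$-Lipschitz. If $h$ lies in either class, so does $\chi(h)$, and

$$\sqrt v/2\le\|\Phi-\chi(h)\|\le\sqrt v/4+\cosh^2K\,\|f-h\|.$$

This proves (5) with $\varepsilon_0=v/(64\cosh^4K)$.

**3. Lower bounds.** For LCNs, (5) and Theorem 7.1(b) give $27n^L_\varepsilon/(kd)\ge3\varepsilon_0$.

For FCNs, clip the algorithm's output to $[-1,1]$. This preserves equivariance and cannot increase the risk. Let $P'$ be the Gaussian task with regression function $\tanh\Phi'$, which is $\Gamma$-invariant. The risks of a $[-1,1]$-valued predictor on $P$ and $P'$ differ by at most $2\|\Phi-\Phi'\|$. By (6), we can fix $b=b(\varphi)$ so that, for large $k$, this is at most $\varepsilon_0$ and (5) holds.

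Apply Theorem 7.1(a) with $s=q-1$ and $m=(q-1)bd$. We obtain

$$\mathbb ER(\mathcal A,P)\ge R^*+2\varepsilon_0-\frac{16(\ln2)^2\,n}{(q-1)\big((q-1)bd-1\big)}.$$

Hence $n^F_\varepsilon=\Omega(k^2d)$.

**4. SGD upper bounds for fixed $d$.** Use $r$ ReLU channels on each window, with standard Gaussian filters and biases. They are shared across positions for the CNN and independent for the LCN. Center each unit by its Gaussian mean and scale it by $k^{-1/2}$.

The network outputs $\tanh\Phi_a$, where $\Phi_a$ is a linear readout with weights $a$. These weights are also shared across positions for the CNN. Train $a$ from zero by one-pass SGD on the loss $\ln(1+e^{-2y\Phi_a(x)})$, and return the averaged iterate $\bar a$. The centering depends only on the filter norms and biases, so both algorithms are equivariant.

Since i.i.d. Gaussian parameters are almost surely dense, the random ReLU units almost surely span a dense subspace of Gaussian $L^2$ (Hornik, 1991). So for every $\tau>0$ there are $r$ and $B$, independent of $k$, such that the best combination of the centered units with coefficient norm at most $B$ approximates $\varphi$ with expected squared error at most $\tau^2$.

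Use this combination at each position. By (4), the resulting readout $a^*$ satisfies $\mathbb E\|\Phi-\Phi_{a^*}\|^2\le2w\tau^2$. Moreover, $\|a^*\|^2\le B^2$ for the CNN and $\|a^*\|^2\le kB^2$ for the LCN.

The loss is convex and $2$-Lipschitz in $\Phi_a$, and its population minimum $\mathcal L^*$ is attained at $\Phi$. By (4), the stochastic gradients have second moment at most some $C_0$ independent of $k$. The standard SGD bound with step size $\eta$ gives, for the population loss $\mathcal L$,

$$\mathbb E\mathcal L(\bar a)-\mathcal L^*\le2\sqrt{2w}\,\tau+\frac{\mathbb E\|a^*\|^2}{2\eta n}+\frac{\eta C_0}2 .$$

By Pinsker's inequality, the excess squared risk is at most twice this quantity. Choose $\tau$ and $\eta$ small, independently of $k$. Then $n=O(1)$ suffices for the CNN, and $n=O(k)$ suffices for the LCN. ∎
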